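\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\B}{\mathrm B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Polynomial-time sampling with time-changed processes]{Polynomial-time sampling of multimodal and heavy-tailed distributions with time-changed Markov processes}
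\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a time-changed random walk, with a speed function and a proposal learnt from evaluations of the target density, samples from a large class of multimodal and heavy-tailed distributions in polynomial time. The class contains every mixture of $k$ rotated and translated copies of a positive log-concave density, or more generally of a positive $-1/d$-concave density such as a Student or Cauchy density. The shape, the weights and the modes are unknown, and no smoothness is assumed. The cost is polynomial in the dimension, in $k$, in the inverse accuracy, and in the \emph{logarithms} of the separation and of the condition number. Earlier guarantees, obtained for simulated tempering, concern translates of a smooth, strongly log-concave density and are polynomial in the separation and the condition number themselves. Our result follows from a general theorem on densities whose level sets contain a connected family of large convex sets and are otherwise arbitrary. The same algorithm estimates the normalising constant.
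\end{abstract}

\maketitle

\section{Introduction}

Log-concave distributions on $\R^d$ can be sampled in polynomial time in a strong sense \cite{DFK,AK,LV}. It is enough to be able to evaluate the density, and the length scales of the target enter the cost only through their logarithms. Many distributions in Bayesian statistics have several modes, heavy tails, or both, and for these the theory is much weaker.

Bertazzi and Vasdekis \cite{BV} propose to treat both difficulties with a \emph{time change}. A base process explores a biased distribution, and a state-dependent \emph{speed function} corrects the time spent in each region. They establish qualitative convergence properties, report good numerical behaviour for speeds given by a negative power of the target density, and ask how the parameter of such a speed could be learnt. It remains to decide whether a time change can make a hard, high-dimensional problem tractable once all the work is counted, including the work of finding the speed.

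In this paper we show that it can. Consider the mixture
\[
\sum_{i=1}^k w_i\,\rho(g_i^{-1}x),
\]
where the $g_i$ are isometries of $\R^d$ and $\rho$ is a positive density such that $\rho^{-1/d}$ is convex. Suppose that we can evaluate the mixture up to a constant factor, and that we know $k$, a radius $R$ containing the modes and most of the mass, and a length $r$ with $\rho\le r^{-d}$. We obtain a sample with error $\eps$ in total variation at cost
\[
\mathrm{poly}\big(d,\,k,\,1/\eps,\,\log(R/r)\big).
\]
Thus the modes may be exponentially far apart, and the components may be exponentially elongated in different, unknown directions. The degree of the polynomial is large, and we do not try to optimise it.

\subsubsection*{Related work}
Time-changed samplers go back to Roberts and Stramer \cite{RS} for diffusions and to Vasdekis and Roberts \cite{VR} for the Zig-Zag process. The optimisation of the bias or of the diffusion coefficient is studied in \cite{CLSV,LPRSS}.

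The results closest to ours concern simulated tempering. Ge, Lee and Risteski \cite{GLR1,GLR2} sample from mixtures of translates of one smooth, strongly log-concave density at a cost polynomial in the dimension, the separation, the condition number, the inverse of the smallest weight and $1/\eps$. They also show that a bounded perturbation of a mixture of two spherical Gaussians with different variances can require exponentially many queries. Some restriction on the shapes is therefore necessary. Zhou \cite{Zhou} obtains bounds for translates that are polynomial in the dimension, the separation and $\log(1/\eps)$. We improve exponentially on the dependence on separation and conditioning, and we allow rotations, heavy tails, non-smooth densities and arbitrary weights. Our dependence on $\eps$ is worse than that of \cite{Zhou}. Qin \cite{Qin} gives decomposition bounds for untempered chains on mixtures, which are exponential in the squared separation unless the locations are well connected. For heavy-tailed targets, see \cite{CDV}, which extends convexity-based isoperimetry to $-1/(d-1)$-concave densities, and the recent samplers \cite{GLRY,BM} based on space transformations.

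Several of our ingredients are classical. The biased distribution we aim for is the $1/k$ ensemble of Hesselbo and Stinchcombe \cite{HS}, a relative of multicanonical sampling \cite{BN} and nested sampling \cite{Sk}. We learn it by a histogram recursion of multicanonical type. Asymptotic convergence of a related scheme, the Wang--Landau algorithm, is proved in \cite{FJKLS}. Our volume condition is a counterpart for level sets of the persistence condition of Woodard, Schmidler and Huber \cite{WSH}, and passing estimates along overlapping sets is the principle of the decomposition method \cite{MR}. Rounding a convex body from samples is standard \cite{KLS}, and proposals built from differences of samples appear in \cite{tB}. What we add is a way to calibrate the speed without assuming that the base chain mixes, and a way to round a convex set hidden inside a non-convex one.

\subsubsection*{Contributions and organisation of the paper}
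\begin{itemize}[leftmargin=5mm]
\item Section~\ref{sec:framework} introduces targets with a \emph{convex skeleton}. Our main result, Theorem~\ref{thm:main}, states that they can be sampled and integrated in polynomial time. Lemma~\ref{lem:probe} gives the identity for time-changed processes on which the algorithm rests.
\item Section~\ref{sec:examples} applies this result. Theorem~\ref{thm:mixture} treats mixtures and Proposition~\ref{prop:unimodal} treats unimodal targets. Proposition~\ref{prop:tempering} shows that powers of the density cannot replace our speed function.
\item Section~\ref{sec:algorithm} describes the algorithm. Proposition~\ref{prop:speed} concerns the learning of the speed, and Proposition~\ref{prop:shape} that of the proposal.
\item Section~\ref{sec:discussion} discusses limitations. The appendices contain the proofs.
\end{itemize}

\section{Framework}\label{sec:framework}

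\subsection{Targets with a convex skeleton}
Let $\E\subset\R^d$ be a known closed ball and let $\omega$ be the uniform probability measure on $\E$. We write $\omega_K=\omega(\,\cdot\mid K)$, and $\B$ denotes the closed unit ball. The target is
\[
\mu(\dd x)=Z^{-1}F(x)\,\omega(\dd x),\qquad Z=\omega(F)\in(0,\infty),
\]
where $F:\E\to[0,\infty)$ is measurable and can be evaluated pointwise. The \emph{cost} of an algorithm is its expected number of evaluations of $F$, operations on real numbers, and draws of uniform or Gaussian variables. The volumes of the level sets are denoted by
\[
V(t):=\omega(F\ge t),\qquad t\ge0 .
\]

\begin{assumption}[Convex skeleton]\label{ass:skeleton}
Let $\Delta\ge2$ be an integer and let $\eps\in(0,1/20]$. There is a family $\cK$ of convex subsets of $\E$, with $\E\in\cK$, that has the following properties.
\begin{enumerate}[(K1)]
\item It has at most $\Delta$ members, and $\omega(K)\ge2^{-\Delta}$ for all $K\in\cK$.
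\item For all $K\in\cK$ we have $V(\inf_KF)\le\Delta\,\omega(K)$.
\item The family is connected, where $K$ and $K'$ are \emph{neighbours} if
\[
\omega(K\cap K')\ge\Delta^{-1}\max\{\omega(K),\omega(K')\}.
\]
\item It covers most of the target, in the sense that
\[
\int\Big(\frac FZ-\Delta\sum_{K\in\cK}\frac{\1_K}{\omega(K)}\Big)_+\dd\omega\le\eps .
\]
\end{enumerate}
\end{assumption}

Condition (K2) says that each $K$ fills a fraction $1/\Delta$ of the smallest level set that contains it. The rest of that level set is arbitrary and may contain any number of traps. The algorithm is not given $\cK$ and cannot test membership in its sets.

\begin{theorem}[Polynomial-time sampling]\label{thm:main}
Suppose Assumption~\ref{ass:skeleton} holds. Given $\Delta$ and $\eps$, Algorithm~\ref{alg:main} has cost bounded by a fixed polynomial in $d$, $\Delta$ and $1/\eps$. It returns a point $\widehat X$ and a number $\widehat Z$ such that
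\[
\sup_{S}\big|\mathbb P(\widehat X\in S)-\mu(S)\big|\le4\eps,\qquad
\mathbb P\big(|\widehat Z/Z-1|\le20\eps\big)\ge\tfrac34,
\]
where the supremum is over measurable sets.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
A polynomial dependence on $\Delta$ is unavoidable. Cut $\E$ into $\Delta$ slabs of equal volume and let $F=1+\Delta\1_K$, where $K$ is an unknown slab. Then $\{\E,K\}$ is a skeleton and $\mu(K)\ge1/2$, but locating $K$ takes order $\Delta$ evaluations.
\end{remark}

\subsection{A time-changed random walk with two deadlines}
Let $s:\E\to(0,\infty)$ be measurable, bounded and bounded away from zero, and set $s=0$ outside $\E$. Let $q$ be a symmetric probability measure on $\R^d$. We denote by $Q$ the Metropolis kernel that proposes $x+z$, with $z\sim q$, and accepts with probability $\min\{1,s(x+z)/s(x)\}$. The base process $Y$ jumps at rate one according to $Q$. As in \cite{BV}, its time change is
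\[
X_t=Y_{r(t)},\qquad r(t)=\int_0^ts(X_u)\,\dd u .
\]
The process $X$ is reversible with respect to $\omega$, with Dirichlet form
\begin{equation}\label{eq:form}
\cE(u)=\frac12\iint\big(u(x+z)-u(x)\big)^2\min\{s(x),s(x+z)\}\,q(\dd z)\,\omega(\dd x).
\end{equation}
When $F>0$, the time change of the same base process with speed $s/F$ leaves $\mu$ invariant. Its mean holding times $F/s$ will serve as weights at the end of the algorithm. Until then we work with $X$, because we can start it at stationarity.

\begin{definition}[Probe]
Fix $T,\theta>0$ and let $\sigma,\sigma'$ be independent exponential variables with means $T$ and $T/\theta$. A \emph{probe} starts $X$ from $\omega$ and stops as soon as $t=\sigma$ or $r(t)=\sigma'$. In the first case the probe is \emph{empty}. In the second case it \emph{returns} $X_t$.
\end{definition}

At a state $x$, the next event of a probe is a Metropolis step, a return or an empty stop, with probabilities proportional to $Ts(x)$, $\theta s(x)$ and $1$. The expected number of steps is therefore at most $T/\theta$, whatever the speed. We write $\kappa$ for the probability that the probe returns a point.

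\begin{lemma}[Law of a probe]\label{lem:probe}
There is a measurable function $h:\E\to[0,1]$ such that the returned point has sub-probability density $\theta sh$ with respect to $\omega$, and
\[
\omega(1-h)=\kappa,\qquad \cE(h)\le1/T .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
\end{proof}

It is observed in \cite{BV} that the ratio of the two clocks estimates a normalising constant in the long run. Lemma~\ref{lem:probe} is a finite-time counterpart. Wherever $h$ is close to one, the probe samples from $s\omega$ with the \emph{known} normalisation $\theta$. Elsewhere it can only undersample. This is why we never need the base process to mix.

\section{Examples}\label{sec:examples}

\subsection{Mixtures of congruent components}
A positive density $\rho$ on $\R^d$ is \emph{$-1/d$-concave} if $\rho^{-1/d}$ is convex. These are the positive densities of the convex measures of Borell \cite{Bo}. They include all positive log-concave densities.

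\begin{theorem}[Mixtures]\label{thm:mixture}
Let $\rho$ be a positive $-1/d$-concave probability density with a mode at the origin. Let $g_1,\dots,g_k$ be isometries of $\R^d$, let $(w_i)$ be a probability vector, and put $\bar\rho=\sum_iw_i\,\rho\circ g_i^{-1}$. Let $\pi$ be a probability density with $\bar\rho/b\le\pi\le b\bar\rho$, where $b\ge1$. Suppose that $\eps\in(0,1/20]$ and $0<r\le R$ satisfy
\[
\max_i|g_i(0)|\le R,\qquad \int_{|x|\le R}\rho\ge\tfrac12,\qquad \int_{|x|>R}\pi\le\eps,\qquad \rho(0)\le r^{-d}.
\]
Then any positive multiple $F$ of $\pi$ satisfies Assumption~\ref{ass:skeleton} on $\E=(2d+1)R\,\B$ with
\[
\Delta=\big\lceil48k^3b^6\eps^{-2}\big\rceil+k\big(\lceil2d\log_2(6dR/r)\rceil+5\big).
\]
Consequently, given $k,b,r,R,\eps$ and evaluations of $F$, one can sample from $\pi$ with error $5\eps$ in total variation at a cost polynomial in $d$, $k$, $b$, $1/\eps$ and $\log(R/r)$.
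\end{theorem}
\begin{proof}
See Appendix~\ref{app:mixture}.
\end{proof}

\begin{example}[Gaussian mixtures]
Let $\pi=\sum_iw_i\,\mathcal N(m_i,\Sigma_i)$ with $|m_i|\le L$. Suppose the $\Sigma_i$ have the same eigenvalues, lying in $[\sigma_-^2,\sigma_+^2]$, and arbitrary eigenvectors. We may take $r=\sigma_-$ and $R=L+\sigma_+\sqrt{d/\eps}$. The cost is polynomial in $d$, $k$, $1/\eps$, $\log(1+L/\sigma_-)$ and $\log(\sigma_+/\sigma_-)$.
\end{example}

\begin{example}[Student mixtures]
Let $\rho(x)\propto(1+x^\top\Sigma^{-1}x)^{-(d+n)/2}$ with $n>0$. Then $\rho^{-1/d}$ is a multiple of the convex function $(1+x^\top\Sigma^{-1}x)^{1/2}$ raised to the power $1+n/d$, so Theorem~\ref{thm:mixture} applies. In particular it covers mixtures of multivariate Cauchy distributions, which have no mean.
\end{example}

Positivity of $\rho$ cannot be dropped, since no algorithm can quickly locate a small ball outside which the density vanishes.

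\subsection{Unimodal targets}

\begin{proposition}\label{prop:unimodal}
Suppose that for every $t\ge0$ the set $\{F\ge t\}$ is convex and $\omega(F=t)=0$. If $F\le2^NZ$ for an integer $N\ge0$, then Assumption~\ref{ass:skeleton} holds with $\Delta=N+2$ and every $\eps\in(0,1/20]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unimodal}.
\end{proof}

For this class, a polynomial-time sampler could also be assembled from volume computations and the optimisation method of \cite{BeV}. We include it because it separates our speed function from the powers $F^{-\alpha}$ used in \cite{RS,BV}, and from their mixtures, which correspond to tempering ladders. The obstruction is a first-order phase transition, as in \cite{Sk}.

\begin{proposition}\label{prop:tempering}
Let $\E=\B$, $S=\frac12\B$ and $F(x)=(2-|x|)(1+2^d\1_S(x))$. Then Proposition~\ref{prop:unimodal} applies with $N=d+1$, and $\frac12\le\mu(S)\le\frac67$. Suppose that the speed relative to $\mu$ is $s/F=\int_{[0,1]}F^{-\alpha}c(\dd\alpha)$ for a finite, non-zero measure $c$. Then, for every symmetric proposal $q$, a step of the stationary base chain goes from $S$ to its complement with probability at most $3\cdot2^{-d}$.
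\end{proposition}
\begin{proof}
See Appendix~\ref{app:tempering}.
\end{proof}

\section{Learning the speed and the proposal}\label{sec:algorithm}

Throughout this section Assumption~\ref{ass:skeleton} holds, and we rescale so that $\E=\B$. We fix the parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
\gamma=\frac{\eps}{4\Delta^2},\qquad \theta=\frac{\gamma}{4\Delta^3},\qquad \xi=\frac{\theta}{16\Delta^2},\qquad a=\frac{\gamma}{4d\Delta^2},\\
m=\Big\lceil\frac{8\Delta^2}{\eps\xi^2}\Big\rceil,\qquad \ell=\Big\lceil\frac{16d}{\xi}\Big\rceil,\qquad D=129d^2\Delta\ell^2,\qquad P=32d^7\Delta^2D .
\end{gathered}
\end{equation}
The proposal is described by a finite list $\cA$ of invertible $d\times d$ matrices. To draw $z\sim q$, we pick $A$ uniformly from the list and then $z$ uniformly from $aA\B$. A probe with speed $s$ and list $\cA$ uses this proposal, the value of $\theta$ in \eqref{eq:parameters}, and
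\begin{equation}\label{eq:T}
T=72\Delta|\cA|P^2a^{-4}.
\end{equation}

\subsection{Probes reach the skeleton}
A matrix $A$ \emph{fits} a convex set $K$ if, for some $x_0$, the closure of $K$ satisfies
\[
x_0+A\B\subset\overline K\subset x_0+PA\B .
\]
A subfamily $\cC\subset\cK$ is \emph{served} by $\cA$ if it is connected, contains $\E$, and each of its sets is fitted by a matrix in $\cA$.

\begin{lemma}\label{lem:reach}
Let $\cC$ be served by $\cA$, and suppose that
\begin{equation}\label{eq:slower}
s\ge\frac1{4\Delta\,\omega(K)}\quad\text{on }K,\qquad\text{for all }K\in\cC .
\end{equation}
Then $\omega_K(1-h)\le\kappa+\gamma$ for all $K\in\cC$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reach}.
\end{proof}

\subsection{Learning the speed}
We need a speed that is large enough for \eqref{eq:slower} and small enough to keep $\kappa$ small. A truncation of $1/V(F)$ has both properties. The function $V$ is unknown, so we estimate it from probes while gradually relaxing the truncation.

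\begin{algo}[Speed]\label{alg:speed}
The input is a list $\cA$.
\begin{enumerate}[1.]
\item Set $v_0\equiv1$.
\item For $n=0,\dots,\Delta$, run $m$ independent probes with speed $s_n=1/v_n(F)$. Let $\widehat\kappa_n$ be the fraction that return a point. Summing over the returned points $y$, set
\[
v_{n+1}(t)=2^{-n-1}+\frac1{\theta m}\sum_y v_n(F(y))\,\1_{\{F(y)\ge t\}},\qquad t\ge0 .
\]
\item Output $s_n$ for the largest $n$ with $\widehat\kappa_n\le2\gamma$, or $s_0$ if there is none.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:speed}
Let $\cC$ be served by $\cA$. With probability at least $1-2(\Delta+1)\gamma$, the output of Algorithm~\ref{alg:speed} satisfies \eqref{eq:slower}, and its probe satisfies
\begin{equation}\label{eq:hgood}
\omega_K(1-h)\le4\gamma\qquad\text{for all }K\in\cC .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

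\subsection{Learning the proposal}
Only a small fraction of the returned points may lie in a given $K\in\cK$, and we cannot tell which. Their covariance may therefore be unrelated to the shape of $K$. We filter them by taking a short step from one point $x$ towards each other point $y$. If $x$ and $y$ both lie in $K$, the step stays in $K$. If $x$ is random in $K$ and $y$ is far away in the geometry of $K$, the endpoint of the step is spread over a volume much larger than that of $K$. By (K2), it then usually falls outside the level set.

\begin{algo}[Shapes]\label{alg:shape}
The input is a speed $s$ and a list $\cA$.
\begin{enumerate}[1.]
\item Run one probe. If it is empty, output nothing. Otherwise let $x$ be the returned point.
\item Run $\ell$ further probes. For each returned point $y_j$, draw $\lambda_j$ uniformly from $[0,1/(2d)]$ and set $p_j=x+\lambda_j(y_j-x)$.
\item For each $t$ among the values $F(p_j)$, form
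\[
\Sigma_t=\sum_{j:\,F(p_j)\ge t}(y_j-x)(y_j-x)^\top .
\]
If $\Sigma_t$ is invertible, output $L_t/(d^2\Delta D)$, where $\Sigma_t=L_tL_t^\top$ is its Cholesky factorisation.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:shape}
Suppose that the inequalities in \eqref{eq:slower} and \eqref{eq:hgood} hold for a set $K\in\cK$. With probability at least $\xi/2$, Algorithm~\ref{alg:shape} outputs a matrix that fits every neighbour of $K$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

The new matrix fits with the same ratio $P$ as the old ones, so errors do not accumulate along the skeleton.

\subsection{The sampler}

\begin{algo}[Sampler]\label{alg:main}
The input is $\Delta$, $\eps$ and access to $F$.
\begin{enumerate}[1.]
\item Let $\cA$ consist of the identity matrix, and compute $s$ by Algorithm~\ref{alg:speed}.
\item Repeat the following $\Delta-1$ times. Make $m$ independent calls to Algorithm~\ref{alg:shape} with the current $s$ and $\cA$. Then append all their outputs to $\cA$ and recompute $s$ by Algorithm~\ref{alg:speed}.
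\item Run $m$ probes and give each returned point $y$ the weight $F(y)/s(y)$. Let $\widehat Z$ be the total weight divided by $\theta m$. Draw $\widehat X$ from the returned points in proportion to their weights, or set $\widehat X=0$ if the total weight is zero.
\end{enumerate}
\end{algo}

\section{Discussion}\label{sec:discussion}

We have extended polynomial-time sampling, with logarithmic dependence on all length scales, from log-concave targets to a class that includes multimodal and heavy-tailed ones. Relative to $\mu$, the speed that the algorithm aims for is a truncation of $1/(F\,V(F))$. It is determined by the volumes of the level sets and need not be monotone in the density. Steps 1 and 2 of Algorithm~\ref{alg:main} use $F$ only through comparisons of its values, which explains why smoothness and the rate of decay play no role.

There are two limitations. The degree of our polynomial is far too large for the parameters \eqref{eq:parameters} to be used in practice, and we report no numerical experiments. Moreover, the cost is polynomial in $1/\eps$. We do not know whether the mixtures of Theorem~\ref{thm:mixture}, with weights bounded below, can be sampled at a cost polynomial in both $\log(1/\eps)$ and $\log(R/r)$. It would also be interesting to replace the random walk by the Zig-Zag process, for which \eqref{eq:form} has no direct substitute.

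\appendix

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
For bounded measurable $f$, let $u_f(x)$ be the expectation of $f$ at the point returned by a probe started from $x$, an empty probe contributing zero. Conditioning on the first event gives
\[
\cG u_f=\theta sf,\qquad\text{where }\cG:=1+\theta s+Ts(I-Q).
\]
By detailed balance, $s(I-Q)$ is a bounded symmetric operator on $L^2(\omega)$ with quadratic form $\cE$. Put $u=u_1$ and $h=1-u$. Since $\cG1=1+\theta s$, we have $\cG h=1$. Hence
\[
\omega(u_f)=\omega(u_f\,\cG h)=\omega(h\,\cG u_f)=\theta\,\omega(shf),
\]
which identifies the density. Taking $f=1$ gives $\kappa=\omega(1-h)=\theta\,\omega(sh)$. Finally, the identity $\omega(u\,\cG u)=\theta\,\omega(su)$ can be written as
\[
\omega(u^2)+T\cE(u)=\theta\,\omega(suh).
\]
The right-hand side is at most $\kappa\le1$, and $\cE(h)=\cE(u)$. \qed

\section{Proofs of Section~\ref{sec:examples}}

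\subsection{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}
Assumption~\ref{ass:skeleton} is unchanged when $F$ is multiplied by a constant, so we take $F=\pi$ on $\E$. Write $|\cdot|$ for Lebesgue measure, and set
\[
\rho_i=\rho\circ g_i^{-1},\qquad K_i(t)=\{\rho_i\ge t\}\cap\E,\qquad V_i(t)=|K_i(t)| .
\]
The sets $K_i(t)$ are compact and convex, and $tV_i(t)\le1$.

\emph{Step 1: the components have comparable volumes.} The ball $\E$ lies between the balls of radii $2dR$ and $(2d+2)R$ centred at $g_i(0)$. The set $\{\rho\ge t\}$ is convex, and contains the origin unless it is empty. Therefore
\[
|\{\rho\ge t\}\cap2dR\,\B|\le V_i(t)\le(1+1/d)^d\,|\{\rho\ge t\}\cap2dR\,\B| .
\]
It follows that
\begin{equation}\label{eq:balanced}
V_j(t)\le3V_i(t)\qquad\text{for all }i,j,t .
\end{equation}

\emph{Step 2: growth of the volumes.} Fix $i$ and let $W(u)=V_i(u^{-d})^{1/d}$ for $u\ge\rho(0)^{-1/d}$. The sets $K_i(u^{-d})$ are non-empty sublevel sets of a convex function on $\E$. By the Brunn--Minkowski inequality, $W$ is concave. It is also non-decreasing, bounded and right-continuous, hence continuous. So $W(u)/u^2$ attains its positive maximum at some $u_*$, and the right derivative satisfies $u_*W'(u_*)\le2W(u_*)$. For $u\ge u_*$, concavity gives
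\[
W(u)\ge W(u_*)+(u-u_*)W'(u)\ge\big(u-\tfrac{u_*}2\big)W'(u)\ge\tfrac u2W'(u).
\]
Thus $W(u)/u^2$ is non-increasing on $[u_*,\infty)$. With $t_i=u_*^{-d}$, we have shown that
\begin{equation}\label{eq:growth}
t\mapsto t^2V_i(t)\ \text{ is non-decreasing on $(0,t_i]$ and attains its maximum over $(0,\infty)$ at }t_i .
\end{equation}
Since $\E$ contains the ball of radius $R$ centred at $g_i(0)$,
\[
\frac12\le\int_\E\rho_i=\int_0^\infty V_i(t)\,\dd t\le\int_0^\infty\min\Big\{|\E|,\frac{t_i^2V_i(t_i)}{t^2}\Big\}\dd t=2t_i\sqrt{V_i(t_i)|\E|}.
\]
Using $t_i\le r^{-d}$ and $|\E|\le(6dR)^d$, we obtain $V_i(t_i)\ge2^{-N}|\E|$, where $N=\lceil2d\log_2(6dR/r)\rceil+4$.

\emph{Step 3: the skeleton.} The function $V_i$ is continuous on $(0,t_i]$. Moreover $K_i(t)=\E$ for small $t$, because $\rho_i$ is positive and continuous. We can therefore choose a strictly decreasing chain $\cK_i$ of at most $N+1$ sets $K_i(t)$, with $t\le t_i$, that starts at $\E$ and ends at $K_i(t_i)$, and in which each set has at least half the volume of its predecessor. Let
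\[
\delta=\frac\eps{4b},\qquad I=\{i:w_i\ge\delta/k\},\qquad \cK=\bigcup_{i\in I}\cK_i .
\]
Conditions (K1) and (K3) hold.

For (K2), let $i\in I$ and $t\le t_i$. On $K_i(t)$ we have $F\ge w_it/b$. Since $F\le b\max_j\rho_j$, the set $\{F\ge w_it/b\}$ is contained in $\bigcup_jK_j(w_it/b^2)$. By \eqref{eq:balanced} and \eqref{eq:growth}, its volume is at most
\[
3k\,V_i(w_it/b^2)\le3k\,(kb^2/\delta)^2\,V_i(t)=48k^3b^6\eps^{-2}\,V_i(t).
\]

For (K4), let $i\in I$ and $x\in\E$, and let $K$ be the last set of $\cK_i$ containing $x$. If $K$ has a successor $K_i(t)$, then $\rho_i(x)<t\le1/V_i(t)\le2/|K|$. Otherwise $t_i\le1/|K|$. In both cases
\[
\min\{\rho_i(x),t_i/\delta\}\le\frac1\delta\sum_{K\in\cK}\frac{\1_K(x)}{|K|}.
\]
By \eqref{eq:growth}, the truncated part satisfies
\[
\int_\E(\rho_i-t_i/\delta)_+=\int_{t_i/\delta}^\infty V_i(t)\,\dd t\le\delta\,t_iV_i(t_i)\le\delta .
\]
The components outside $I$ have total weight at most $\delta$. Since $\pi(\E)\ge1/2$, the Lebesgue density of $\mu$ is at most $2b\bar\rho$. It is therefore bounded by $(2b/\delta)\sum_K\1_K/|K|$ plus a non-negative function of integral at most $4b\delta=\eps$. As $2b/\delta\le\Delta$, this is (K4).

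The last assertion follows from Theorem~\ref{thm:main}, because $\mu$ and $\pi$ are within $\eps$ in total variation. \qed

\subsection{Proof of Proposition~\ref{prop:unimodal}}\label{app:unimodal}
The function $V$ is continuous, so for $1\le j\le N$ there is $t_j$ with $V(t_j)=2^{-j}$. Let $K_0=\E$ and $K_j=\{F\ge t_j\}$. Conditions (K1)--(K3) are immediate. For $j<N$, Markov's inequality gives $F<t_{j+1}\le2^{j+1}Z$ on $K_j\setminus K_{j+1}$. On $K_N$ we have $F\le2^NZ$. Hence $F/Z\le2\sum_j\1_{K_j}/\omega(K_j)$, which gives (K4). \qed

\subsection{Proof of Proposition~\ref{prop:tempering}}\label{app:tempering}
The function $F$ is strictly decreasing in $|x|$. Also $\omega(F\1_S)\in[\frac32,3]$ and $\omega(F\1_{\E\setminus S})\in[\frac12,\frac32]$, so $Z\ge2$ and the first two claims follow. On $\E\setminus S$ we have $1\le F\le\frac32$. Hence $s=\int F^{1-\alpha}c(\dd\alpha)$ varies there by a factor at most $\frac32$. Normalise so that $\omega(s)=1$. Since $\omega(\E\setminus S)\ge\frac12$, we get $s\le3$ outside $S$. The probability in question is
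\[
\int_S\int\1_{\{x+z\notin S\}}\min\{s(x),s(x+z)\}\,q(\dd z)\,\omega(\dd x)\le3\,\omega(S)=3\cdot2^{-d},
\]
as claimed. \qed

\section{Proofs of Section~\ref{sec:algorithm}}

We use three classical results.
\begin{itemize}[leftmargin=5mm]
\item \emph{Payne--Weinberger inequality} \cite{PW,Be}. If $K$ is a convex body and $f\in C^1(\R^d)$ has mean $c$ on $K$, then $\|f-c\|_{L^2(K)}\le\pi^{-1}\operatorname{diam}(K)\|\nabla f\|_{L^2(K)}$.
\item \emph{John's theorem} \cite{Jo}. Every convex body in $\R^d$ has an affine image $K$ with $\B\subset K\subset d\B$.
\item \emph{Dvoretzky--Kiefer--Wolfowitz inequality} \cite{Ma}. For $m$ independent, identically distributed real variables, with probability at least $1-2e^{-m\xi^2/2}$ the empirical frequency of every interval is within $\xi$ of its probability.
\end{itemize}
We also note that \eqref{eq:parameters} gives
\begin{equation}\label{eq:small}
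\xi\le\gamma\le\tfrac1{16},\qquad e^{-m\xi^2/2}\le e^{-1/\gamma}\le\gamma,\qquad \theta m\ge4\Delta^3\eps^{-2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:reach}}\label{app:reach}
Let $u=1-h$, extended by zero outside $\E$, and let $\eta=2da=\gamma/(2\Delta^2)$. We first show that for each $K\in\cC$ there is a constant $c_K$ with
\begin{equation}\label{eq:local}
\omega_K(|u-c_K|)\le\eta .
\end{equation}
Let $A\in\cA$ fit $K$, and use the coordinates $A^{-1}(x-x_0)$. The boundary of $K$ is a null set, and we ignore it. Then $\B\subset K\subset P\B$, and the proposal associated with $A$ is uniform on $a\B$. The set $K^-=(1-a)K$ satisfies $K^-+a\B\subset K$ and $\omega_K(K^-)\ge1-da$. Define
\[
e(x)=\frac1{|a\B|}\int_{a\B}\big(u(x+z)-u(x)\big)^2\dd z .
\]
In \eqref{eq:form}, keep only the moves that start in $K^-$ and use $A$. By \eqref{eq:slower}, Lemma~\ref{lem:probe} and \eqref{eq:T},
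\[
\int_{K^-}e\,\dd\omega_K\le8\Delta|\cA|\,\cE(u)\le\frac{a^4}{9P^2}.
\]
Consider the probability density $\chi(z)=\frac{d+2}{2|a\B|}(1-|z|^2/a^2)_+$ and the $C^1$ function $\tilde u=u*\chi$. We have $|\nabla\chi|\le(d+2)/(a|a\B|)$ and $\int\nabla\chi=0$. Hence
\[
|\tilde u-u|\le\frac{d+2}2\sqrt e,\qquad |\nabla\tilde u|\le\frac{d+2}a\sqrt e .
\]
Let $c_K\in[0,1]$ be the mean of $\tilde u$ on $K^-$. The Payne--Weinberger inequality gives
\[
\Big(\int_{K^-}(u-c_K)^2\dd\omega_K\Big)^{1/2}\le(d+2)\Big(\frac12+\frac{2P}{\pi a}\Big)\frac{a^2}{3P}\le\frac{3dP}a\cdot\frac{a^2}{3P}=da .
\]
The set $K\setminus K^-$ contributes at most $da$ to $\omega_K(|u-c_K|)$, and \eqref{eq:local} follows.

If $K,K'\in\cC$ are neighbours, integration over $K\cap K'$ gives
\[
|c_K-c_{K'}|\,\omega(K\cap K')\le\eta\big(\omega(K)+\omega(K')\big),
\]
so $|c_K-c_{K'}|\le2\Delta\eta$. Lemma~\ref{lem:probe} gives $c_\E\le\kappa+\eta$. Each $K\in\cC$ is joined to $\E$ by a path in $\cC$ with at most $\Delta-1$ edges. Therefore
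\[
\omega_K(u)\le\kappa+2\eta+2\Delta(\Delta-1)\eta\le\kappa+2\Delta^2\eta=\kappa+\gamma ,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:speed}}\label{app:speed}
Each $v_n$ is non-increasing, bounded and at least $2^{-n}$, so each $s_n$ is an admissible speed. Let $h_n$ and $\kappa_n$ be the corresponding quantities in Lemma~\ref{lem:probe}, and put $b_n(t)=V(t)+2^{-n}$.

\emph{Step 1: sampling error.} Record each probe as the value of $F$ at the returned point, or as $-1$ if it is empty. Apply the Dvoretzky--Kiefer--Wolfowitz inequality in each round, conditionally on the earlier rounds. By \eqref{eq:small}, outside an event of probability $2(\Delta+1)\gamma$, all intervals in all rounds have frequency within $\xi$ of their probability. We assume this from now on. In particular $|\widehat\kappa_n-\kappa_n|\le\gamma$.

The function $y\mapsto v_n(y)\1_{\{y\ge t\}}$ takes values in $[0,v_n(t)]$, and its superlevel sets are intervals. Its empirical mean is thus within $\xi v_n(t)$ of its expectation. By Lemma~\ref{lem:probe}, that expectation is $\theta\,\omega(h_n\1_{\{F\ge t\}})$. Hence
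\begin{equation}\label{eq:recursion}
\big|v_{n+1}(t)-2^{-n-1}-\omega(h_n\1_{\{F\ge t\}})\big|\le\frac{v_n(t)}{16\Delta^2}\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 2: the speed is never too small.} We claim that $v_n\le2b_n$ for all $n$. This holds for $n=0$. If it holds for $n$, then the right-hand side of \eqref{eq:recursion} is at most $b_{n+1}(t)/(4\Delta^2)$, because $b_n\le2b_{n+1}$. Since $h_n\le1$, we get $v_{n+1}\le2b_{n+1}$. Combining the claim with (K2), we obtain
\begin{equation}\label{eq:sn}
s_n\ge\frac1{4\Delta\,\omega(K)}\quad\text{on every }K\in\cK\text{ with }\omega(K)\ge2^{-n}/\Delta .
\end{equation}

\emph{Step 3: the speed is not too large.} Let $n_*$ be the least $n\ge0$ with $2^{-n}\le\min_{K\in\cC}\omega(K)$. By (K1), $n_*\le\Delta$. We prove by induction that
\begin{equation}\label{eq:induction}
v_n\ge\frac{b_n}{4\Delta^2}\quad\text{and}\quad\kappa_n\le\gamma\qquad\text{for }n\le n_* .
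\end{equation}
The first inequality implies the second. Indeed $\omega(V(F)\le v)\le v$ for all $v\in[0,1]$, so
\[
\kappa_n\le\theta\,\omega(s_n)\le4\theta\Delta^2\int_0^1\frac{\dd v}{v+2^{-n}}=4\theta\Delta^2\log(1+2^n)\le4\theta\Delta^3=\gamma .
\]
The first inequality is clear for $n=0$. Suppose that \eqref{eq:induction} holds for some $n<n_*$. Then $\cC$ contains a set of measure less than $2^{-n}$. Follow a path in $\cC$ from $\E$ towards it, and stop at the first set of measure less than $2^{-n}$. The measures of neighbours differ by a factor at most $\Delta$, so every set on this path has measure at least $2^{-n}/\Delta$. By \eqref{eq:sn}, Lemma~\ref{lem:reach} applies to the path. It gives $\omega_K(h_n)\ge1-2\gamma\ge\frac12$ for each of its sets.

Fix $t\ge0$, and suppose first that $V(t)\ge\Delta2^{-n}$. Let $K$ be the first set on the path with $\Delta\,\omega(K)<V(t)$. It exists and is not $\E$. Comparing it with its predecessor gives $\omega(K)\ge V(t)/\Delta^2$. By (K2) we have $V(\inf_KF)<V(t)$, and so $K\subset\{F\ge t\}$. Hence $\omega(h_n\1_{\{F\ge t\}})\ge V(t)/(2\Delta^2)$. If instead $V(t)<\Delta2^{-n}$, then $b_{n+1}(t)\le(2\Delta+1)2^{-n-1}$. In both cases
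\[
2^{-n-1}+\omega(h_n\1_{\{F\ge t\}})\ge\frac{b_{n+1}(t)}{2\Delta^2}.
\]
By Step 2, the error in \eqref{eq:recursion} is at most $b_{n+1}(t)/(4\Delta^2)$. This proves \eqref{eq:induction} for $n+1$.

\emph{Step 4: the output.} By \eqref{eq:induction}, $\widehat\kappa_{n_*}\le2\gamma$. The selected index $n$ therefore satisfies $n\ge n_*$ and $\kappa_n\le3\gamma$. Now \eqref{eq:sn} gives \eqref{eq:slower} for all of $\cC$, and Lemma~\ref{lem:reach} gives \eqref{eq:hgood}. \qed

\subsection{Proof of Proposition~\ref{prop:shape}}\label{app:shape}
Let $K^+=\{x\in K:h(x)\ge\frac12\}$. By \eqref{eq:hgood} and Markov's inequality, $\omega_K(K^+)\ge1-8\gamma\ge\frac12$. By \eqref{eq:slower}, the density of the probe on $K^+$ is at least
\[
\frac{\theta}{8\Delta\,\omega(K)}\ge\frac{\xi}{\omega(K^+)} .
\]
We may thus regard each probe as being \emph{marked} with probability $\xi$, in which case it returns a point with law $\omega_{K^+}$. We condition on the first probe being marked, and show that the conclusion then holds with probability at least $\frac12$.

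The ellipsoid $L_t\B$ is the set of sums $\sum_jc_j(y_j-x)$ with $\sum_jc_j^2\le1$, taken over the indices with $F(p_j)\ge t$. This description, and the construction of the $p_j$, are unchanged by affine changes of coordinates. By John's theorem we may work in coordinates in which $\B\subset\overline K\subset d\B$. Let $J$ be the set of indices with $F(p_j)\ge\inf_KF$, and let $H$ be the ellipsoid of such sums over $J$. If $J$ is non-empty, then $H$ is one of the ellipsoids formed by the algorithm.

We use an elementary bound. If a convex body has width $w$ in some direction, then a slab of thickness $\tau$ orthogonal to that direction contains at most a fraction $d\tau/w$ of its volume. Indeed, the body contains two cones over each of its sections with heights summing to $w$. Each section therefore has area at most $d/w$ times the volume.

\emph{Step 1: $H$ is not too small.} The number of marked probes among the remaining $\ell$ has mean at least $16d$. By Chebyshev's inequality, it is less than $d$ with probability at most $\frac14$. If it is at least $d$, take the first $d$ marked points. Their indices lie in $J$, because $K$ is convex. Let $M$ be the matrix with the corresponding columns $y_j-x$.

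Since $\omega_{K^+}\le2\omega_K$, the slab bound shows that a given column is within distance $\delta$ of the span of the others with probability at most $2d\delta$. Take $\delta=1/(16d^2)$. Except with probability $\frac18$, all $d$ distances exceed $\delta$. The rows of $M^{-1}$ have norms equal to the reciprocals of these distances. Hence $\|M^{-1}\|\le\sqrt d/\delta\le16d^3$, and
\begin{equation}\label{eq:inner}
H\supset M\B\supset(16d^3)^{-1}\B .
\end{equation}

\emph{Step 2: $H$ is not too large.} Fix $y\ne0$. Let $p=(1-\lambda)x+\lambda y$, where $x\sim\omega_{K^+}$ and $\lambda$ is independent and uniform on $[0,1/(2d)]$. Given $\lambda$, the density of $p$ with respect to $\omega$ at a point $z$ is at most
\[
\frac{(1-\lambda)^{-d}}{\omega(K^+)}\1_{\{|z-\lambda y|\le d\}}\le\frac4{\omega(K)}\1_{\{|z-\lambda y|\le d\}} .
\]
For fixed $z$, the condition $|z-\lambda y|\le d$ confines $\lambda$ to an interval of length $2d/|y|$. The unconditional density of $p$ is therefore at most $16d^2/(|y|\,\omega(K))$. By (K2),
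\[
\mathbb P\big(F(p)\ge\inf\nolimits_KF\big)\le\frac{16d^2\Delta}{|y|}.
\]
The points $y_j$ are independent of $x$, so we may condition on them and take a union bound. Except with probability $\frac18$, every $j\in J$ has $|y_j|\le128d^2\Delta\ell$. Then $|y_j-x|\le129d^2\Delta\ell$ for $j\in J$, and
\begin{equation}\label{eq:outer}
H\subset D\B .
\end{equation}

\emph{Step 3: the neighbours.} With conditional probability at least $\frac12$, both \eqref{eq:inner} and \eqref{eq:outer} hold. Let $K'$ be a neighbour of $K$. The intersection $K\cap K'$ carries at least a fraction $1/\Delta$ of each set. By the slab bound, the widths of $K$ and $K'$ in any direction differ by a factor at most $d\Delta$. All widths of $K'$ thus lie in $[2/(d\Delta),2d^2\Delta]$. By John's theorem, $\overline{K'}$ contains an ellipsoid whose widths are at least $2/(d^2\Delta)$. If $x_0$ is its centre, then
\[
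x_0+(d^2\Delta)^{-1}\B\subset\overline{K'}\subset x_0+2d^2\Delta\,\B .
\]
The ellipsoid of the output matrix associated with $H$ is $H/(d^2\Delta D)$. By \eqref{eq:outer}, it is contained in $(d^2\Delta)^{-1}\B$. By \eqref{eq:inner}, its dilation by $P$ contains the ball of radius $P/(16d^5\Delta D)=2d^2\Delta$. Hence this matrix fits $K'$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Cost.} The parameters in \eqref{eq:parameters} and their reciprocals are bounded by polynomials in $d$, $\Delta$ and $1/\eps$. The list never has more than $1+\Delta m\ell$ entries, so the same is true of $T$. The algorithm runs at most $\Delta(\Delta+1)m+\Delta m(\ell+1)+m$ probes. Conditionally on the past, each makes at most $T/\theta$ steps on average. A step requires one proposal, one evaluation of $F$, and one evaluation of a step function with at most $m$ jumps. The remaining operations are also polynomial in number.

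\emph{Learning.} By (K3), we can enumerate $\cK$ as $K_1=\E,K_2,\dots$ so that each set after the first is a neighbour of an earlier one. The identity matrix fits $\E$. Suppose that the list serves $\{K_1,\dots,K_j\}$. By Proposition~\ref{prop:speed}, the speed computed from it satisfies \eqref{eq:slower} and \eqref{eq:hgood} for these sets, except with probability $2(\Delta+1)\gamma$. If $j<|\cK|$, Proposition~\ref{prop:shape} then shows that one of the next $m$ calls to Algorithm~\ref{alg:shape} outputs a matrix fitting $K_{j+1}$, except with probability $e^{-m\xi/2}\le\gamma$. Matrices are never removed from the list. Hence, outside an event of probability
\[
\Delta(2\Delta+3)\gamma\le4\Delta^2\gamma=\eps,
\]
the final speed and list satisfy \eqref{eq:slower} and \eqref{eq:hgood} with $\cC=\cK$. We condition on such a speed and list.

\emph{The sample.} Put
\[
f=\frac FZ,\qquad g=\min\Big\{f,\ \Delta\sum_{K\in\cK}\frac{\1_K}{\omega(K)}\Big\}.
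\]
By (K4), $\omega(f-g)\le\eps$. By \eqref{eq:hgood}, $\omega(g(1-h))\le4\Delta^2\gamma=\eps$. By \eqref{eq:slower}, $g\le4\Delta^3s$. Together with \eqref{eq:small}, these bounds give
\begin{equation}\label{eq:final}
\omega(gh)\ge1-2\eps,\qquad \frac g{\theta ms}\le\eps^2 .
\end{equation}
Let $W$ be the total weight of $m-1$ probes. By Lemma~\ref{lem:probe}, $\mathbb EW=(m-1)\theta\,\omega(Fh)\le\theta mZ$. By symmetry among the probes and Jensen's inequality, the law of $\widehat X$ dominates the measure whose $\omega$-density on $\{F>0\}$ is
\[
m\,\theta sh\;\mathbb E\Big[\frac{F/s}{F/s+W}\Big]\ge\frac{hf}{1+f/(\theta ms)}\ge\frac{hg}{1+g/(\theta ms)}\ge(1-\eps)gh .
\]
The target $\mu$ also dominates $(1-\eps)gh\,\omega$, and by \eqref{eq:final} this measure has mass at least $1-3\eps$. The conditional law of $\widehat X$ is therefore within $3\eps$ of $\mu$ in total variation. Adding the probability that the learning fails gives $4\eps$.

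\emph{The normalising constant.} Write $\widehat Z/Z=G_1+G_2$, where
\[
G_1=\sum_y\frac{g(y)}{\theta m\,s(y)},\qquad G_2=\sum_y\frac{(f-g)(y)}{\theta m\,s(y)},
\]
and the sums run over the returned points. We have $G_2\ge0$ and $\mathbb EG_2=\omega((f-g)h)\le\eps$. By \eqref{eq:final}, $G_1$ is a sum of independent variables with values in $[0,\eps^2]$, and its mean $\omega(gh)$ lies in $[1-2\eps,1]$. Its variance is thus at most $\eps^2$. It follows that $\mathbb E|\widehat Z/Z-1|\le4\eps$ conditionally on successful learning. By Markov's inequality, the unconditional probability that $|\widehat Z/Z-1|>20\eps$ is at most $\frac15+\eps\le\frac14$. \qed

\end{document}
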